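**UDC 519.85**

Claude

*Autonomous unpublished manuscript*

# Sparse one-sided randomization and the admissible noise level in gradient-free non-smooth convex stochastic optimization

**Abstract.** A convex Lipschitz function of $d$ variables is to be minimized to accuracy $\varepsilon$ from sampled values that carry adversarial errors of size $\Delta$. Smoothing schemes with $l_1$ or $l_2$-randomization tolerate $\Delta\asymp\varepsilon^2/\sqrt d$, and this level has been regarded as maximal in high dimension. We show that on the simplex the true level is $\varepsilon^3$, independently of the dimension. It is reached by a scheme that perturbs few coordinates and only decreases them. For $d\ge\varepsilon^{-2}$ we determine the trade-off between noise and oracle complexity. Up to one logarithm, $\varepsilon^{-2}+d\Delta^2\varepsilon^{-6}$ two-point calls are necessary and sufficient when $\Delta\lesssim\varepsilon^3$. Beyond that level the complexity is exponential in $\Delta/\varepsilon^3$. We also find the admissible noise level, up to a logarithm, on every $l_p$-ball with $1\le p\le2$. The simplex method runs in the federated architecture, with one-point feedback, and for saddle-point problems.

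**Keywords:** gradient-free methods, adversarial noise, lower bounds, federated learning.

## 1. Introduction

Consider the problem
$$\min_{x\in Q\subset\mathbb R^d} f(x):=\mathbb E_\xi f(x,\xi), \tag{1}$$
where the realizations are convex and Lipschitz in the Euclidean norm. Only their values can be observed, each with an error of at most $\Delta$. Gasnikov et al. [1] judge a method for (1) by three criteria: the number $T$ of oracle calls, the number $N$ of sequential rounds, and the admissible noise level $\Delta$. Their method smooths $f$ over a Euclidean ball, following [2, 3]. Akhavan et al. [4] analysed smoothing over an $l_1$-ball.

Alashqar, Gasnikov, Dvinskikh and Lobanov [5] carried both schemes over to federated learning and asked when one randomization is better than the other, particularly under adversarial noise on the simplex. There they obtain $T=\tilde O(\varepsilon^{-2})$ for both. For both schemes, and in both the $l_1$ and $l_2$ geometries, they obtain the same level $\Delta\asymp\varepsilon^2/\sqrt d$, which they present as maximal.

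In Euclidean geometry this is justified for $d\ge\varepsilon^{-2}$. Risteski and Li [6] showed that polynomially many calls tolerate noise $\max\{\varepsilon^2/\sqrt d,\ \varepsilon/d\}$ and, up to logarithms, no more. The second term is attained by simulated annealing [7]. Their lower bound does not cover the simplex. The lower bounds of [8, 9] for $l_p$-balls have no adversarial noise, and the joint study of the three criteria in [10] concerns highly smooth functions. We know of no earlier polynomial method for non-smooth problems on the simplex that tolerates noise independent of $d$.

The factor $\sqrt d$ comes from the density of the perturbation. A dense vector of length $\varepsilon$ moves each coordinate by $\varepsilon/\sqrt d$, so a partial derivative of size $\varepsilon$ changes the value by only $\varepsilon^2/\sqrt d$. Perturbing $s$ coordinates raises this to $\varepsilon^2/\sqrt s$, but for non-smooth $f$ it biases the gradient estimate. We perturb coordinates only downwards. By convexity, every partial derivative is then underestimated. On the simplex such a bias matters only through its average under the current iterate, and this average is $O(1/\sqrt s)$. Hence $s\asymp\varepsilon^{-2}$ is enough.

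Several ingredients are borrowed. Importance weighting and optimistic loss estimates are standard in bandit problems [11, 12]. The update uses Catoni's polynomial [13]. The method for large noise combines Maurey's sampling argument [14] with conditioning in the style of [15]. The lower bounds use the averaging argument of adaptive sensing [16], the hiding argument of [6, 17], and a wall function in the spirit of [18].

## 2. Main contribution and structure

Let the Lipschitz constant and the radius of $Q$ equal one.

- On the simplex, sparse one-sided randomization tolerates $\Delta\asymp\varepsilon^2/\sqrt s$ with $O(d\ln d/(s\varepsilon^2))$ two-point calls, for any $\varepsilon^{-2}\lesssim s\le d$. With one-point feedback it tolerates $\Delta\asymp\varepsilon^3$ at the oracle complexity of [5].
- This trade-off is optimal up to a factor $\ln d$. So, up to logarithms, $\varepsilon^2/\sqrt d$ is the largest noise that costs no extra calls. In high dimension no two-point method is optimal in $T$ and $\Delta$ simultaneously. Above $\varepsilon^3$ the complexity is $d^{\Theta(\Delta/\varepsilon^3)}$ when $d\ge\varepsilon^{-3}$.
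- On the $l_p$-ball, with $1\le p\le 2$ and $1/p+1/q=1$, the admissible level is $\varepsilon/D_p$ up to a logarithm, where
$$D_p=\min\left\{d,\ \ \varepsilon^{-2}(\varepsilon^2d)^{\frac{2}{q+2}},\ \ \varepsilon^{-\frac{2q}{q-2}}\right\}. \tag{2}$$
The last term is omitted for $p=2$, which recovers [6]. For $p=1$ we have $D_1=\min\{d,\varepsilon^{-2}\}$. For every $p<2$, $D_p$ stays bounded as $d\to\infty$.

Section 3 describes the randomization and Section 4 states the main results. Section 5 proves the lemmas, including the lower-bound constructions. The theorems are deduced in the Appendix.

## 3. The smoothing scheme

### 3.1. Notation and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $B_p^d$ for the unit $l_p$-ball, $e_i$ for the basis vectors, and $\Sigma_d=\{x\ge0:\sum_i x_i=1\}$ for the simplex.

**Assumption 1.** Each $f(\cdot,\xi)$ is convex and $M(\xi)$-Lipschitz on $\mathbb R^d$ in the Euclidean norm, and $\mathbb EM(\xi)^2\le1$.

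**Assumption 2.** The oracle reports $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$, where $\delta$ is measurable and $|\delta(x)|\le\Delta$.

**Assumption 3** (one-point feedback only). $\mathbb Ef(x,\xi)^2\le G^2$ for $x\in Q$.

A two-point call returns $f_\delta$ at two chosen points with one fresh $\xi$. As in the smoothing schemes of [5], these points may lie outside $Q$.

Let $T_Q(\varepsilon,\Delta)$ be the least number of two-point calls with which some adaptive randomized method outputs $\hat x\in Q$ with $\mathbb Ef(\hat x)-\min_Qf\le\varepsilon$ under Assumptions 1 and 2. For Lipschitz constant $M_2$ and feasible set $RQ$, divide $\varepsilon$, $\Delta$ and $G$ by $M_2R$.

### 3.2. Randomization with two-point feedback

Let $F=\mathbb EF(\cdot,\xi)$ on $\mathbb R^n$ satisfy Assumptions 1 and 2, with $\mathbb EM(\xi)^2\le L^2$ in place of $1$. Fix $\gamma>0$ and $\pi\in(0,1]^n$. On $(-1,1)$ put
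$$\varphi(u)=\tfrac{15}{16}(1-u^2)^2,\qquad \psi(u)=-\frac{\varphi'(u)}{\varphi(u)}=\frac{4u}{1-u^2}.$$
Draw independent $b_i\sim\mathrm{Bernoulli}(\pi_i)$ and $u_i$ with density $\varphi$, and define
$$Z_i^\pm=-\gamma b_i(1\mp u_i)\le0,\qquad F_\gamma(x)=\mathbb EF(x+Z^+).$$
The gradient estimate is
$$\hat g_i=\frac{F_\delta(x+Z^+,\xi)-F_\delta(x+Z^-,\xi)}{2\gamma}\cdot\frac{b_i\psi(u_i)}{\pi_i}. \tag{3}$$

**Lemma 1.** *Let $\Delta\le\gamma L/2$. Then $\mathbb E\hat g=g-\beta+\omega$, where $g\in\partial F_\gamma(x)$ and:*

*i) $\beta\ge0$, $\beta_i=0$ whenever $\pi_i=1$, and $\langle\pi,\beta\rangle\le L\big(\sum_i\pi_i(1-\pi_i)\big)^{1/2}$;*

*ii) $|\omega_i|\le2\Delta/\gamma$, $\ \sum_i\pi_i\omega_i^2\le10\Delta^2/\gamma^2$, and $|\mathbb E\hat g_i|\le2L$;*

*iii) $\mathbb E\hat g_i^2\le40L^2/\pi_i$.*

The proof is in Section 5.1.

### 3.3. Randomization with one-point feedback

With one value per realization we use
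$$\hat g_i=\frac{F_\delta(x+Z^+,\xi)}{\gamma}\cdot\frac{b_i\psi(u_i)}{\pi_i}. \tag{4}$$
Everything in Lemma 1 except part iii) holds for (4), with the same proof.

### 3.4. Choice of the probabilities

At a point $x\in\Sigma_n$, for a sparsity level $s\ge1$, take
$$\pi_i=\min\{1,\ s(x_i+1/n)\}. \tag{5}$$

**Corollary 1.** *In the setting of Lemma 1, with (5), we have $\mathbb E\|Z^+\|^2\le4\gamma^2s$. For either estimate and all $y\in\Sigma_n$,*
$$F(x)-F(y)\le\langle\mathbb E\hat g,x-y\rangle+L\sqrt{2/s}+4L\gamma\sqrt s+4\Delta/\gamma. \tag{6}$$
*The term $L\sqrt{2/s}$ is absent if $s\ge n$.*

## 4. Federated learning

There are $B$ machines. Each makes $K$ oracle calls in each of $N$ communication rounds, so $T=NKB$.

### 4.1. The first-order algorithm

Let $P(v)=1+v+v^2/2>0$. Starting from the uniform vector $x^1\in\Sigma_n$, set
$$x_i^{t+1}=\frac{x_i^tP(-\eta g_i^t)}{\sum_jx_j^tP(-\eta g_j^t)}. \tag{7}$$

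**Lemma 2.** *Suppose that, given the past, $g^t$ has mean $\bar g^t$ and each of its coordinates has second moment at most $V$. For $\eta=\sqrt{2\ln n/(VN)}$,*
$$\mathbb E\max_{y\in\Sigma_n}\frac1N\sum_{t=1}^N\langle\bar g^t,x^t-y\rangle\le\sqrt{\frac{8V\ln n}{N}}.$$

The proof is in Section 5.2.

### 4.2. The zeroth-order algorithm

**Algorithm 1.** In round $t$, each machine computes $K$ independent estimates (3) or (4) at $x^t$, with the probabilities (5). The average $g^t$ of all $BK$ estimates is used in (7). The output is $\hat x=\frac1N\sum_{t=1}^N x^t$.

**Theorem 1.** *Let $Q=\Sigma_d$, $d\ge2$, $0<\varepsilon\le1$ and $\min\{d,32\varepsilon^{-2}\}\le s\le d$. Let*
$$\Delta\le\frac{\varepsilon^2}{256\sqrt s},\qquad \gamma=\frac{\varepsilon}{16\sqrt s},\qquad N=\left\lceil\frac{5632\ln d}{\varepsilon^2}\right\rceil,\qquad\eta=\sqrt{\frac{\ln d}{22N}}.$$
*Algorithm 1 has expected error at most $\varepsilon$ in each of the following cases:*

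*i) two-point feedback and $BK\ge d/s$;*

*ii) one-point feedback and $BK\ge64d(G+2\varepsilon)^2/\varepsilon^2$.*

*For a convex–concave problem on $\Sigma_d\times\Sigma_d$ that satisfies the assumptions for each player, two copies of the algorithm give expected duality gap at most $2\varepsilon$.*

The proof is in Appendix A. In particular, $\Delta=\varepsilon^3/1450$ is admissible in every dimension.

**Table 1.** Minimization on the simplex for $d\ge\varepsilon^{-2}$ and $G\ge\varepsilon$, with constants and logarithms omitted.

| Randomization | Feedback | $T$ | $N$ | $\Delta$ |
|---|---|---|---|---|
| $l_1$ or $l_2$ [5] | two-point | $\varepsilon^{-2}$ | $d^{1/4}/\varepsilon$ | $\varepsilon^2/\sqrt d$ |
| sparse, $\varepsilon^{-2}\le s\le d$ | two-point | $d/(s\varepsilon^2)$ | $\varepsilon^{-2}$ | $\varepsilon^2/\sqrt s$ |
| sparse, $s=\varepsilon^{-2}$ | two-point | $d$ | $\varepsilon^{-2}$ | $\varepsilon^3$ |
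| $l_1$ or $l_2$ [5] | one-point | $dG^2/\varepsilon^4$ | $d^{1/4}/\varepsilon$ | $\varepsilon^2/\sqrt d$ |
| sparse, $s=\varepsilon^{-2}$ | one-point | $dG^2/\varepsilon^4$ | $\varepsilon^{-2}$ | $\varepsilon^3$ |

### 4.3. Optimality

The lower bounds below hold for fully sequential methods, and therefore for every federated architecture. Put $c_0=10^{-4}$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $Q=\Sigma_d$ or $Q=B_1^d$, $\varepsilon\le c_0$ and $d\ge\varepsilon^{-2}$.*

*i) If $0\le\Delta\le c_0\varepsilon^3$, then*
$$c\left(\frac1{\varepsilon^2}+\frac{d\Delta^2}{\varepsilon^6}\right)\le T_Q(\varepsilon,\Delta)\le C\left(\frac1{\varepsilon^2}+\frac{d\Delta^2}{\varepsilon^6}\right)\ln d.$$

*ii) If $c_0\varepsilon^3\le\Delta\le c_0\varepsilon$, then*
$$c\,(2\varepsilon^2d)^{c\Delta/\varepsilon^3}\le T_Q(\varepsilon,\Delta)\le d^{\,C\Delta/\varepsilon^3}.$$

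**Theorem 3.** *Let $Q=B_p^d$ with $1\le p\le2$, let $\varepsilon\le c_0$, and let $D_p$ be given by (2). There are $c,C>0$, depending only on $p$, such that:*

*i) if $d\ge\varepsilon^{-2}$ and $\Delta\le c\varepsilon/D_p$, then $T_Q(\varepsilon,\Delta)\le Cd^2$;*

*ii) for all $d$ and all $\Delta\le\varepsilon$, $\ T_Q(\varepsilon,\Delta)\ge c\exp(cD_p\Delta/\varepsilon)$.*

The proofs are in Appendices B and C.

**Remark 1.** By Theorem 3, among levels $\Delta\le\varepsilon$, a budget polynomial in $d/\varepsilon$ tolerates at most $O(\varepsilon\ln(d/\varepsilon)/D_p)$. For $d<\varepsilon^{-2}$ we have $D_p=d$, and the level $\varepsilon/d$ is the one attained in [7].

## 5. Elements of the proofs

Throughout, $F'$ and $f'$ denote Borel selections of subgradients.

### 5.1. Proof of Lemma 1 and Corollary 1

Direct computation gives $\mathbb Eu_i^2=1/7$, $\mathbb E|\psi(u_i)|=15/8$, $\mathbb E\psi(u_i)^2=10$ and $\psi'\ge4$.

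i) Let $g=\mathbb EF'(x+Z^+)\in\partial F_\gamma(x)$. Along a line parallel to $e_i$, the coordinate $F_i'$ is nondecreasing and equals the derivative of $F$ almost everywhere. Integrate by parts in $u_i$ and use the symmetry $u\mapsto-u$. The noise-free part of (3) or (4) then has mean
$$\ell_i=\mathbb E[F_i'(x+Z^+)\mid b_i=1].$$
Put $\beta=g-\ell$. Changing $b_i$ from $0$ to $1$ decreases the $i$-th coordinate of $x+Z^+$ and leaves the others unchanged. Hence $\beta_i\ge0$, and $\beta_i=0$ if $\pi_i=1$. Moreover,
$$\langle\pi,\beta\rangle=\mathbb E\langle\pi-b,F'(x+Z^+)\rangle\le L\big(\mathbb E\|\pi-b\|^2\big)^{1/2}.$$

ii) The noise contributes $\omega_i=\mathbb E[\nu b_i\psi(u_i)]/\pi_i$ for one random variable $\nu$ with $|\nu|\le\Delta/\gamma$. Thus $|\omega_i|\le2\Delta/\gamma\le L$, and $|\mathbb E\hat g_i|\le|\ell_i|+L\le2L$. The variables $b_i\psi(u_i)$ are orthogonal, with second moments $10\pi_i$. Bessel's inequality gives the remaining claim.

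iii) Fix $b$ and $\xi$. The function
$$Y(u)=\frac{F(x+Z^+,\xi)-F(x+Z^-,\xi)}{2\gamma}$$
is odd and $M(\xi)$-Lipschitz. Let $u^{(i)}$ be $u$ with its $i$-th coordinate set to zero. Then $|Y(u)|\le|Y(u^{(i)})|+M(\xi)$, and $Y(u^{(i)})$ is centered and independent of $u_i$.

The Brascamp–Lieb inequality [19] states that $\operatorname{Var}h\le\kappa^{-1}\mathbb E\|\nabla h\|^2$ under a density $e^{-U}$ with $\nabla^2U\succeq\kappa I$. Here $\kappa=4$, so $Y(u^{(i)})$ has variance at most $M(\xi)^2/4$. Given $b$ and $u_i$, the first factor in (3) therefore has root mean square at most $3L/2+\Delta/\gamma\le2L$. The second factor has second moment $10/\pi_i$. This proves the lemma.

For the corollary, (5) gives $\sum_i\pi_i\le2s$. Hence $\mathbb E\|Z^+\|^2\le\frac{16}7\gamma^2s$ and $|F_\gamma-F|\le2L\gamma\sqrt s$. It follows that
$$F(x)-F(y)\le\langle\mathbb E\hat g+\beta-\omega,\ x-y\rangle+4L\gamma\sqrt s.$$
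Here $\langle\beta,y\rangle\ge0$ and $|\langle\omega,x-y\rangle|\le4\Delta/\gamma$. If $\beta_i>0$, then $\pi_i<1$ and so $x_i\le\pi_i/s$. Thus $\langle\beta,x\rangle\le\langle\beta,\pi\rangle/s\le L\sqrt{2/s}$. For $s\ge n$ we have $\beta=0$. ∎

### 5.2. Proof of Lemma 2

Let $w_i=\prod_tP(-\eta g_i^t)$. Then $\frac1n\sum_iw_i=\prod_t\sum_ix_i^tP(-\eta g_i^t)$. Since $\ln z\le z-1$,
$$\mathbb E\max_i\ln w_i\le\ln n-\eta\,\mathbb E\sum_t\langle\bar g^t,x^t\rangle+\eta^2VN/2.$$

Next, $P(v)P(-v)=1+v^4/4\ge1$. So the conditional mean of $1/P(-\eta g_i^t)$ is at most $\exp(\eta\bar g_i^t+\eta^2V/2)$, and
$$\mathbb E\Big[w_i^{-1}\exp\Big(-\eta\sum_t\bar g_i^t\Big)\Big]\le e^{\eta^2VN/2}.$$
Summing over $i$ and applying Jensen's inequality gives
$$\mathbb E\max_i\Big[-\eta\sum_t\bar g_i^t-\ln w_i\Big]\le\ln n+\eta^2VN/2.$$
Add the first and last inequalities and divide by $\eta N$. The resulting bound is $2\ln n/(\eta N)+\eta V$, which equals the claimed one. ∎

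### 5.3. A reflection inequality

The next lemma replaces Corollary 1 when the noise exceeds $\varepsilon^3$.

**Lemma 3.** *Let $v_1,\dots,v_m$ be i.i.d. in $\Sigma_d$, with mean $\bar v$ and $\sigma^2=\mathbb E\|v_1-\bar v\|^2$. Put*
$$X(v)=2\bar v-\frac{v+v_2+\dots+v_m}{m},\qquad h(v)=m\,\mathbb E\big[f(X(v))-f(X(v_1))\big].$$
*Then $h$ is convex, $\mathbb Eh(v_1)=0$, and for $y\in\Sigma_d$,*
$$|h(y)|\le\sqrt2,\qquad h(y)\ge f(\bar v)-f(y)-2\sigma/\sqrt m.$$

*Proof.* Only the last inequality needs an argument. Let $Z=X(\bar v)-\bar v$ and $\bar f(x)=\mathbb Ef(x+Z)$. Since $Z$ is centered, $f\le\bar f\le f+\sigma/\sqrt m$. By convexity,
$$m\big[\bar f\big(\bar v-\tfrac{y-\bar v}m\big)-\bar f(\bar v)\big]\ge\bar f(\bar v)-\bar f(y)\ge f(\bar v)-f(y)-\sigma/\sqrt m.$$
The point $X=X(v_1)$ is symmetric in $v_1,\dots,v_m$, so
$$m[\mathbb Ef(X)-\bar f(\bar v)]\le\mathbb E\langle f'(X),\bar v-v_1\rangle=\mathbb E\langle f'(X),X-\bar v\rangle\le\sigma/\sqrt m.$$
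The difference of the two left-hand sides is $h(y)$. ∎

### 5.4. The cost of moderate noise

Let $\rho(x)=\operatorname{dist}(x,\Sigma_d)$. Write $x=y+v$ with $y\in\Sigma_d$ and $\|v\|=\rho(x)$. Since $\min\{|x_j|,\tau\}\le\min\{y_j,\tau\}+|v_j|$, for every $\tau>0$ we have
$$\sum_j\min\{x_j^2,\tau^2\}\le2\tau+2\rho(x)^2. \tag{8}$$
So a query near the simplex has few large coordinates. In the next construction, adversarial noise hides the signal on the small coordinates and sampling noise covers the large ones.

**Lemma 4.** *Let $Q=\Sigma_d$ or $B_1^d$, $d\ge24$ and $a=21\varepsilon\le1/4$. Let $s\ge16a^{-2}$ be an integer. If $\Delta\ge2a^2/\sqrt s$ or $s\ge d$, then*
$$T_Q(\varepsilon,\Delta)>\frac d{2048a^2s}.$$

*Proof.* **Instances.** Put $\tau=8a/\sqrt s$ if $s<d$, and $\tau=0$ otherwise. Let $z_j=z_j(x)=\operatorname{sign}(x_j)(|x_j|-\tau)_+$. By (8), $z$ has at most $s$ nonzero coordinates on $U=\{\rho\le5a\}$.

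Let $\xi_1,\dots,\xi_{d+2}$ be independent with density $\varphi$, and set
$$W(x,\xi)=\frac1{\sqrt s}\max_{|J|\le s}\sum_{j\in J}(|z_j|+\xi_jz_j)+(1+\xi_{d+1})\rho(x)+3\xi_{d+2}.$$
Each summand under the maximum equals $(1+\xi_j)(x_j-\tau)_++(1-\xi_j)(-x_j-\tau)_+$. Hence $W$ is convex and 4-Lipschitz in $x$, and $\mathbb EW\ge0$. On $U$ the maximum equals the full sum, so $W$ is affine in $\xi$ there.

Let $\chi(v)$ equal $0$ for $v\le-1$, $(1+v)^2/4$ for $|v|\le1$, and $v$ for $v\ge1$. Define
$$h(x,t)=\rho(x)-2a+a\chi\big(2-t-\rho(x)/a\big).$$
As a function of $(\rho,t)$, this is convex and nondecreasing in $\rho$. So $h(x,x_i)$ is convex in $x$. It is also 1-Lipschitz and at least $-ax_i$.

Instance $i$ is
$$f_i(x,\xi)=h(x,x_i)+W(x,\xi),\qquad\delta_i(x)=h(x,z_i)-h(x,x_i).$$
It is 5-Lipschitz, $|\delta_i|\le a\tau$, and
$$f_i(x)\ge-ax_i,\qquad f_i(e_i)\le-a+s^{-1/2}\le-3a/4. \tag{9}$$
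After division by 5 it satisfies Assumptions 1 and 2.

Call $h(x,0)+W(x,\xi)$ the null oracle. Oracle $i$ adds to it the term $\mu_i(x)=h(x,z_i)-h(x,0)$. We have $|\mu_i(x)|\le a|z_i|$. Since $z_i\ge-\rho(x)$, this term vanishes when $\rho(x)\ge4a$.

**One call.** We claim that for any pair $x,x'$, oracle $i$ is obtained from the null oracle by a shift $\xi\mapsto\xi+\theta^i$, where
$$\sum_i\|\theta^i\|^2\le3a^2s. \tag{10}$$
Only coordinates of $\xi$ in which both answers are affine will be shifted, and the answers are extended affinely in those coordinates.

If both points have $\rho\ge4a$, take $\theta^i=0$. Otherwise assume $\rho(x)<4a$, so that $\|z\|\le2$. Let primes refer to $x'$, and put $D_i=\mu_i(x)-\mu_i(x')$.

- If $x'\in U$, let $w=((z-z')/\sqrt s,\ \rho-\rho')$. Since $0\le\chi'\le1$ and $\chi'$ is $\frac12$-Lipschitz, $|D_i|\le a|z_i-z_i'|+\frac12|z_i||\rho-\rho'|$.
- If $x'\notin U$, let $w=(0,\ \rho-\rho')$. Then $\|w\|\ge a$ and $\|D\|\le2a$.

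In both cases $\|D\|\le\Lambda\|w\|$, where $\Lambda=\sqrt{a^2s+1}$. Shift the first $d+1$ coordinates of $\xi$ by $D_iw/\|w\|^2$, or by zero if $w=0$. This changes the difference of the two answers by $D_i$, and the squared norms of these shifts sum to at most $\Lambda^2$.

Now shift $\xi_{d+2}$ so that the first answer changes by exactly $\mu_i(x)$. Since $\|(z/\sqrt s,\rho)\|\le2$, the squares of these shifts sum to at most $((2a+2\Lambda)/3)^2\le\Lambda^2$. This proves (10).

The affinity of two laws $P,P'$ is $\int\sqrt{dP\,dP'}$. Since $\int((\sqrt\varphi)')^2=5/2$, the laws of $\xi$ and $\xi+\theta$ have affinity at least $1-\frac54\|\theta\|^2$. Applying a map cannot decrease affinity. So at call $t$, the answers of oracle $i$ and the null oracle have affinity at least $1-H_{t,i}$. Here $H_{t,i}=\frac54\|\theta^i\|^2$ is determined by the query, and $\sum_iH_{t,i}\le4a^2s$.

**Many calls.** Let $P_i$ and $P_0$ be the laws of the transcript, including the method's random seed, under oracle $i$ and the null oracle. Let $P_i'$ be its law when call $t$ is answered by oracle $i$ if $\sum_{t'\le t}H_{t',i}\le1/128$, and by the null oracle otherwise.

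Backward induction over the calls, using $(1-\alpha)(1-\alpha')\ge1-\alpha-\alpha'$, shows that $P_i'$ and $P_0$ have affinity at least $1-1/128$. Their total variation distance is thus at most $\sqrt{2/128}=1/8$. The laws $P_i$ and $P_i'$ agree on the event
$$E_i=\Big\{\hat x_i\le\tfrac14,\ \ \sum_{t\le T}H_{t,i}\le\tfrac1{128}\Big\}.$$

Suppose $T\le d/(2048a^2s)$. On every transcript, $E_i$ fails for at most $3+512a^2sT\le3d/8$ indices. So some $i$ has $P_0(E_i)\ge5/8$, and hence $P_i(E_i)\ge1/2$. By (9), the error on $E_i$ is at least $a/2$. After division by 5, the expected error is at least $a/20>\varepsilon$. ∎

### 5.5. The cost of large noise

Now we hide a set $S$ of $k$ coordinates, in such a way that finding fewer than half of them does not help. Let $\mathbf 1_S$ be its indicator vector.

**Lemma 5.** *Let $\lambda>0$, and let $Q$ contain $\lambda\mathbf 1_S/k$ for every set $S$ of $k\ge1$ indices. Put $a=25\varepsilon/\lambda$. Suppose that, for some $\tau,u>0$,*
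$$ka^2\le1,\qquad k\le d/400,\qquad\tau\ge a^2,\qquad9\varepsilon\tau u\le\Delta\le\varepsilon.$$
*Then $2T_Q(\varepsilon,\Delta)+1>1/(2\alpha)$, where one may take*
$$\alpha=\Big(\frac{44}{\tau d}\Big)^{k/2}\ \text{ if }u\ge2k,\qquad\alpha=\Big(\frac{44}{\tau d}\Big)^{k/2}+2e^{-u/18}\ \text{ if }k\le u\tau d.$$

*Proof.* **Instances.** Take $k$ disjoint blocks of $n=\lfloor d/k\rfloor\ge d/(2k)$ indices. Form $S$ by drawing one index uniformly from each block. Set
$$\Phi_S(x)=\max_{\substack{J\cap S=\varnothing\\|J|\le a^{-2}}}\sum_{j\in J}(-x_j-\tau)+\max_{\substack{J\subset S\\|J|\le k/2}}\sum_{j\in J}(x_j-\tau)-\sum_{j\in S}x_j,$$
$$f_S=\max\{a\Phi_S,\ 3\rho-a\}.$$
The function $a\Phi_S$ is convex and nonpositive on $\Sigma_d$. Its Lipschitz constant is at most $a\sqrt{a^{-2}+k}\le2$. Hence $f_S$ is convex and 3-Lipschitz, and it equals $3\rho-a$ wherever $\rho\ge a$. Also $f_S(\mathbf 1_S/k)\le-a/2$.

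**A fixed query.** Let $\rho(x)<a$, and let $[x_j]$ denote $x_j$ clipped to $[-\tau,\tau]$. At most $a^2/\tau^2\le a^{-2}$ coordinates are below $-\tau$. So, unless more than $k/2$ indices of $S$ have $x_j>\tau$,
$$\Phi_S(x)=\sum_{j=1}^d(-x_j-\tau)_+-\sum_{j\in S}[x_j]. \tag{11}$$

By (8), $\sum_j[x_j]^2\le4\tau$. The expected number of $j\in S$ with $x_j>\tau$ is therefore at most $4/(\tau n)\le8k/(\tau d)$. By Chernoff's bound, (11) fails with probability at most $(16e/(\tau d))^{k/2}\le(44/(\tau d))^{k/2}$.

Let $m(x)=\mathbb E\sum_{j\in S}[x_j]$. Then
$$|m(x)|\le\frac{\|x\|_1}n\le\frac{2k}d(1+a\sqrt d)\le\frac18.$$
The sum has $k$ independent terms, each within $2\tau$ of its mean, and variance at most $8\tau k/d$. If $u\ge2k$, it never deviates from $m(x)$ by more than $u\tau$. If $k\le u\tau d$, Bernstein's inequality bounds the probability of such a deviation by $2e^{-u/18}$.

Define $f_0=3\rho-a$ where $\rho\ge a$, and elsewhere
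$$f_0(x)=\max\Big\{a\sum_j(-x_j-\tau)_+-a\,m(x),\ \ 3\rho(x)-a\Big\}.$$
This function does not depend on $S$, and $f_0\ge-a/8$. We have shown that for every $x\in\mathbb R^d$,
$$\Pr\big(|f_S(x)-f_0(x)|>a\tau u\big)\le\alpha. \tag{12}$$

**The oracle.** Let the oracle report $f_0(x)$ when it is within $a\tau u$ of $f_S(x)$, and $f_S(x)$ otherwise. Run the method on $f_0$. Its $2T$ query points and its output are then independent of $S$.

Suppose $(2T+1)\alpha\le1/2$. With probability at least $1/2$, the event in (12) occurs at none of these points. In that case the run on the true oracle is the same, and $f_S(\hat x)\ge-a/8-a\tau u\ge-a/4$. This exceeds $f_S(\mathbf 1_S/k)$ by at least $a/4$.

Apply this argument to the rescaled function $x\mapsto\frac\lambda3f_S(x/\lambda)$. It is 1-Lipschitz, its noise is at most $9\varepsilon\tau u\le\Delta$, and for some $S$ the expected error on $Q$ is at least $\lambda a/24>\varepsilon$. ∎

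**Remark 2.** The condition $\tau\ge a^2$ was used only at points outside the simplex. If queries are confined to $\Sigma_d$, one may take $\tau=100/d$ and $u=2k$. Noise of order $k\varepsilon/d$ then forces $e^{\Omega(k)}$ calls, for $k\le c\min\{d,\varepsilon^{-2}\}$. So Algorithm 1 has to leave the simplex. It does so by a root mean square distance of at most $\varepsilon/8$.

## 6. Conclusion

The $l_1$ and $l_2$-randomizations have the same noise guarantee because both are dense. A sparse one-sided randomization removes the dimension from the admissible noise level on the simplex, and the extra two-point calls it makes are necessary up to a logarithm. Among $l_p$-balls with $p\le2$, the level $\varepsilon^2/\sqrt d$ is maximal in high dimension only for $p=2$.

We do not claim that the number of rounds in Theorem 1 is optimal. The exact oracle complexity below the noise threshold is not determined here for $1<p<2$ or for $d<\varepsilon^{-2}$.

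## References

1. A. Gasnikov et al. The power of first-order smooth optimization for black-box non-smooth problems. ICML, 2022.
2. A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
3. O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.
4. A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910.
5. B. Alashqar, A. Gasnikov, D. Dvinskikh, A. Lobanov. Gradient-free federated learning methods with $l_1$ and $l_2$-randomization for non-smooth convex stochastic optimization problems. arXiv:2211.10783.
6. A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
7. A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
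8. J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
9. Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
10. T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
11. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
12. S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
13. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
14. G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–1981.
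15. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
16. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.
17. Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.
18. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.
19. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
20. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

## APPENDIX

### A. Proof of Theorem 1

Take $L=1$ and note that $\pi_i\ge s/d$. In case i), Lemma 1 gives $\mathbb E\hat g_i^2\le40d/s$.

In case ii), condition on $b_i=1$ and $u_i$. Then $\mathbb E\|Z^+\|^2\le8\gamma^2s\le\varepsilon^2$, so the observed value has root mean square at most $G+2\varepsilon$. Hence
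$$\mathbb E\hat g_i^2\le\frac{10(G+2\varepsilon)^2}{\gamma^2\pi_i}\le\frac{2560\,d(G+2\varepsilon)^2}{\varepsilon^2}.$$

In both cases, each coordinate of $g^t$ has conditional second moment at most $4+40=44$. Average (6) over the rounds and apply Lemma 2 with $V=44$:
$$\mathbb E\max_{y\in\Sigma_d}\frac1N\sum_t[f(x^t)-f(y)]\le\sqrt{\frac{352\ln d}N}+\sqrt{\frac2s}+4\gamma\sqrt s+\frac{4\Delta}\gamma.$$
The second term is absent if $s=d$, and every term present is at most $\varepsilon/4$. Convexity gives the claim.

The same bound holds if the function in round $t$ depends on the past. For a saddle-point problem, run one copy on $f(\cdot,y^t)$ and the other on $-f(x^t,\cdot)$. The sum of the two left-hand sides bounds the expected duality gap of the averaged iterates. ∎

### B. Proof of Theorem 2

The ball $B_1^d$ is the image of $\Sigma_{2d}$ under the map $(y^+,y^-)\mapsto y^+-y^-$, which has norm $\sqrt2$. So it suffices to prove the upper bounds for the simplex. The value of $c_0$ leaves room for this rescaling.

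**Part i).** For the upper bound, use Theorem 1 with $s=\min\{d,\ (\varepsilon^2/(256\Delta))^2\}$ and $BK=\lceil d/s\rceil$. For the lower bound, apply Lemma 4 once with $s=d$ and, if $\Delta>0$, once with $s=\lceil4a^4/\Delta^2\rceil$.

**Part ii), lower bound.** Let $k=\lfloor\Delta/(11250\varepsilon^3)\rfloor$. If $k\ge1$, apply Lemma 5 with $\lambda=1$, $\tau=625\varepsilon^2$ and $u=2k$. It gives
$$2T_Q+1>\tfrac12(14\varepsilon^2d)^{k/2}.$$
If $k=0$, the claim follows from the bound $T_Q=\Omega(d)$, which is part i) at $\Delta=c_0\varepsilon^3$.

**Part ii), upper bound.** Put
$$\zeta=\varepsilon/20,\qquad m=\lfloor\zeta/\Delta\rfloor\ge1,\qquad n=\lceil\zeta^{-2}\rceil,\qquad k=\lceil n/m\rceil=O(\Delta/\varepsilon^3).$$
Let $\mathcal A_k$ be the set of averages of $k$ basis vectors, with repetitions, so $|\mathcal A_k|\le d^k$. For $y\in\Sigma_d$, let $P_y$ be the law of the average of $k$ independent basis vectors drawn according to $y$. It has mean $y$ and variance at most $1/k$. The same fact with $n$ in place of $k$ shows that some $y^*\in\mathcal A_n$ satisfies $f(y^*)\le\min_Qf+\zeta$.

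We run exponential weights on $\mathcal A_n$. For gains in $[-5,5]$, its average regret after $N$ rounds is at most $10\sqrt{\ln|\mathcal A_n|/(2N)}$ [20]. Choose $N=O(\varepsilon^{-4}\ln d)$ so that this is at most $\zeta$.

Let $w$ be the weights in the current round. Consider $y\sim w$ and, given $y$, independent $z,v\sim P_y$. For each possible value of $z$, apply Lemma 3 to the conditional law of $v$ given $z$. Call the resulting objects $\bar v_z$, $\sigma_z$ and $h_z$. Define the gains
$$r(y)=\mathbb E_{z,v\sim P_y}\big[h_z(v)+2\sigma_z/\sqrt m\big].$$
Under the joint law, $\mathbb Eh_z(v)=0$ and $\mathbb E\sigma_z^2\le\mathbb E\|v-z\|^2\le2/k$. Together with Jensen's inequality and Lemma 3, this gives
$$\langle w,r\rangle\le2\sqrt{2/(km)}\le3\zeta,\qquad r(y^*)\ge\min_zf(\bar v_z)-f(y^*). \tag{13}$$

In each round, estimate all the numbers $h_z(v)$ and $f(\bar v_z)-f(e_1)$ by averaging two-point calls. There are at most $J=2Nd^{2k}$ such numbers in total. The noise-free part of one sample has second moment at most 2, and the noise contributes at most $2m\Delta\le2\zeta$. By Chebyshev's inequality, $\lceil2J/\zeta^3\rceil$ calls per number make all estimates accurate to $3\zeta$, with probability at least $1-\zeta$.

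Use the estimated gains in exponential weights, and output the point $\bar v_z$ with the smallest estimated value over all rounds. When all estimates are accurate, the average regret for the true gains is at most $7\zeta$. By (13), some candidate then has error at most $11\zeta$, so the output has error at most $17\zeta$. Otherwise the error is at most $\sqrt2$.

The expected error is therefore below $\varepsilon$. Since $\varepsilon^{-2}\le d$, the number of calls is $d^{O(k)}$. ∎

### C. Proof of Theorem 3

Put $k_1=(\varepsilon^2d)^{q/(q+2)}$ and $k_2=\varepsilon^{-2q/(q-2)}$, with $k_2=\infty$ for $q=2$. For $d\ge\varepsilon^{-2}$, formula (2) reads $D_p=\varepsilon^{-2}\min\{k_1,k_2\}^{2/q}$.

**Part i).** Let
$$k=\min\{k_1,\ (\varepsilon/4)^{-2q/(q-2)}\}\ge1,\qquad\lambda=k^{1/q},\qquad D=\lambda^2/\varepsilon^2.$$
Then $D=O_p(D_p)$. Also $kD\le d$, with equality if $k=k_1$. Splitting coordinates at magnitude $k^{-1/p}$ shows that
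$$B_p^d\subset\lambda B_1^d+\lambda k^{-1/2}B_2^d.$$
If $k=k_1$, put $r=\lambda k^{-1/2}$. Otherwise $\lambda k^{-1/2}=\varepsilon/4$, and we put $r=0$. In both cases $r\le\lambda$ and $r\sqrt d\le\lambda\sqrt D$.

Let $\bar f=f+\operatorname{dist}(\cdot,Q)$. It is 2-Lipschitz and equals $f$ on $Q$. The value of $f$ at the projection of $x$ onto $Q$ is at most $\bar f(x)$. Define
$$F(y,w)=\bar f\big(\lambda(y^+-y^-)+rw\big),\qquad y\in\Sigma_{2d},\quad w\in B_2^d.$$
Then $\min F\le\min_Qf+\varepsilon/2$, so it suffices to minimize $F$ to accuracy $\varepsilon/2$.

Apply Lemma 1 with $L=4\lambda$, $s=A^2D$ and $\gamma=1/s$, where $A$ is a large absolute constant, and assume $\Delta\le\varepsilon/(As)$. Use the probabilities (5) on the coordinates of $y$, and $\pi_i=1$ on those of $w$. The three error terms in the proof of Corollary 1 are now bounded as follows.

- The smoothing error is $O(\lambda\gamma\sqrt s+r\gamma\sqrt d)=O(\varepsilon/A)$.
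- The bias $\beta$ vanishes on the block $w$, and contributes at most $L\sqrt{2/s}=O(\varepsilon/A)$.
- By Lemma 1 ii), the noise contributes at most $(4+2\sqrt{10})\Delta/\gamma=O(\varepsilon/A)$.

Update $y$ by (7) and $w$ by projected stochastic gradient descent, with one call per step. In Lemma 2 we may take $V=40L^2\max\{1,2d/s\}=O(\varepsilon^2d)$. The $w$-block of the estimate has second moment at most $40L^2d=O(\varepsilon^2Dd)$. After $T$ steps, the averaged iterate therefore has expected error
$$O\left(\frac\varepsilon A+\varepsilon\sqrt{\frac{d\ln(2d)}T}+\varepsilon\sqrt{\frac{dD}T}\right).$$
Since $D\le d$, this is at most $\varepsilon/2$ for large $A$ and $T=Cd^2$.

**Part ii).** Let $k_*=\min\{k_1,k_2\}$ if $d\ge\varepsilon^{-2}$, and $k_*=1$ otherwise. In both cases
$$\varepsilon^2k_*^{-2/q}\le1/D_p,\qquad k_*\le d/D_p,\qquad k_*\le D_p\le\min\{d,k_2\}.$$
Choose $\kappa\in(0,1/400]$, requiring also $625\kappa^{1-2/q}\le1$ if $q>2$. Put
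$$u=\left\lfloor\frac{\kappa D_p\Delta}{11250\,\varepsilon}\right\rfloor,\qquad k=\max\{u,\lfloor\kappa k_*\rfloor\},\qquad\lambda=k^{1/q},\qquad\tau=\frac{1250}{\kappa D_p}.$$
The functions $\pm x_1$ show that $T_Q\ge1$. This settles the case $u=0$, so let $u\ge1$. Then $\kappa k_*/2\le k\le\kappa D_p$.

We check the conditions of Lemma 5.

- $\|\lambda\mathbf 1_S/k\|_p=1$ and $k\le d/400$.
- $ka^2=625\varepsilon^2k^{1-2/q}\le1$. For $q>2$ this follows from $k\le\kappa k_2$, and for $q=2$ from $\varepsilon\le c_0$.
- $a^2=625\varepsilon^2k^{-2/q}\le\tau$ and $9\varepsilon\tau u\le\Delta$.
- $\tau d\ge1250k_*\ge1250$, so $k\le u\tau d$.

In that lemma, $\alpha\le e^{-k}+2e^{-u/18}\le3e^{-u/18}$. Therefore $3T_Q\ge2T_Q+1>e^{u/18}/6$, which is the claimed bound. ∎
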